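# Primal-Dual Bounds for the Steiner Problem: Ratio 1.85 in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm for the Steiner problem in undirected networks that returns a Steiner tree together with a feasible dual solution of the directed cut relaxation. The tree costs at most 1.85 times the value of the dual solution. For every fixed $\gamma>0$, the algorithm runs in time $O(e\,n^{\gamma})$ on a network with $n$ vertices and $e$ edges, counting arithmetic operations and roots at unit cost.

Polzin and Vahdati Daneshmand obtained the ratio $2-1/(r-1)$ for $r$ terminals in time $O(re\log n)$. The later bounds of 1.9988 and 1.898 on the integrality gap come without a fast algorithm.

On instances where a minimum spanning tree of the terminals is an optimal Steiner tree, we obtain the ratio 1.615 in time $O(e\log n\log r)$. This is below the limit of $12/7$ known for moat growing. The constants hidden in our running times are very large.

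**Keywords:** Steiner problem; directed cut relaxation; lower bound; primal-dual; almost linear time

## 1 Introduction

The Steiner problem asks for a cheapest tree that contains a given set of terminals in a network. A feasible dual solution of a relaxation certifies how far a tree can be from optimal. We study how good a tree and such a certificate can be when both must be found in almost linear time. The relaxation is the directed cut relaxation $LP_C$ [15], also called the bidirected cut relaxation.

Polzin and Vahdati Daneshmand [13, Theorem 2] gave a primal-dual algorithm for $LP_C$ with running time $O(re\log n)$ and $upper/lower\le 2-1/(r-1)$. They also reached the ratio $2-2/r$ in time $O(e+n\log n)$, with empirically weaker lower bounds, and they asked for a ratio below 2.

Byrka, Grandoni and Traub [4] proved that the integrality gap of $LP_C$ is at most 1.9988. Their proof gives a polynomial-time algorithm, and they ask for a very fast algorithm that beats the factor 2. Paschmanns and Traub [12] lowered the bound on the gap to 1.898, using the tree of the relative greedy algorithm. They also proved the bound $12/7$ for *MST-optimal* instances, in which a minimum spanning tree of the terminals is an optimal solution. A broad class of moat-growing algorithms cannot certify a better ratio on these instances [12, Theorem 1.4].

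For the upper bound alone, the ratios $\ln 4+\varepsilon$ [3, 14] and 1.288 [10] are known. Those algorithms enumerate sets of terminals and do not provide a dual solution of $LP_C$.

Our main result, Theorem 10, gives $upper/lower\le1.85$ in time $O(e\,n^\gamma)$ for every fixed $\gamma>0$. To our knowledge, no constant ratio below 2 against $LP_C$ was previously known in almost linear time. The ratio is also smaller than the bound of [12]. For MST-optimal instances, Theorem 11 gives the ratio 1.615.

Several ingredients come from earlier work.

- The plan of finding either an improving component or a large dual solution is from [4]. Our hierarchies are discrete versions of the merge plans of [12].
- Describing dual solutions by vectors at the vertices goes back to [5]. Our recursion for these vectors resembles that of Dreyfus and Wagner [6].
- The local search is a special case of that of Traub and Zenklusen [14], which builds on [3, 8].
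- To accelerate it we use a form of color-coding [1] and hopsets [7]. Hopsets are a standard tool for distances under deletions [9].

The main new ingredient is the dual construction. Instead of growing moats along tight arcs, we let competing clusters of terminals share a vertex according to an explicit formula. Only a constant number of clusters compete for a vertex at any one scale, so the dual solution is sparse and can be computed quickly.

Section 2 constructs a dual solution from a hierarchy that satisfies a stability condition. Section 3 computes a stable hierarchy together with a tree. Section 4 combines the two, and Section 5 concludes. Two technical proofs are in the appendix.

### Preliminaries

Let $G=(V,E,c)$ be a connected undirected network with positive costs, $n=|V|$ and $e=|E|$. Let $R$ be the set of $r\ge2$ terminals, with root $z_1\in R$. We write $d$ for the distance in $G$ and $x^+$ for $\max\{x,0\}$. For $X\subseteq V$, let $smt(X)$ be the minimum cost of a tree containing $X$, and let $diam(X)$ be the largest distance between two vertices of $X$. Basic operations on real numbers, including rounding and roots of constant order, take unit time.

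Every edge $(u,v)$ gives two arcs $[u,v]$ and $[v,u]$ of the same cost. A set $W\subseteq V$ defines a **Steiner cut** if it contains a terminal but not $z_1$. The set of arcs entering $W$ is $\delta^-(W)$. The dual of $LP_C$ has a variable for each Steiner cut:

$$\boxed{DLP_C}\qquad \max\sum_W y_W\quad\text{s.t.}\quad\sum_{W:\,[u,v]\in\delta^-(W)}y_W\le c(u,v)\ \text{ for all arcs }[u,v],\qquad y\ge0 .$$

The value of any feasible $y$ is at most $smt(R)$.

Let $M$ be a minimum spanning tree of $R$ with respect to $d$, and let $mst$ be its length. It is well known that $smt(R)\le mst\le2\,smt(R)$. Mehlhorn's algorithm [11] finds $M$, and a Steiner tree of cost at most $mst$, in time $O(e+n\log n)$.

We fix the constants
$$\eta:=10^{-5},\qquad K:=1+2/\eta,\qquad k:=2^{1/\eta}.$$
A further constant $\delta\in(0,\eta]$ is chosen in Section 2. Put
$$t_0:=0,\qquad t_1:=\eta\cdot mst/r,\qquad t_{i+1}:=(1+\delta)t_i\ \ (i\ge1),\qquad \Delta_i:=t_{i+1}-t_i .$$
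Let $N$ be the least index with $t_{N+1}>mst$. Then $N=O(\log r)$.

A **hierarchy** $\Pi$ is a sequence of partitions $\Pi_0,\dots,\Pi_N=\{R\}$ of $R$, each refining the next. The classes of $\Pi_i$ are the **clusters** of level $i$. Clusters of different levels count as different objects. The **children** of a cluster are the clusters of the preceding level contained in it. For nonempty $X\subseteq R$, let $\nu_i(X)$ be the number of clusters of level $i$ that meet $X$. Define
$$drop(X):=\sum_{i=0}^N\Delta_i(\nu_i(X)-1),\qquad val(\Pi):=\sum_{i=1}^N\Delta_i(|\Pi_i|-1).$$

Let $F$ be a spanning tree on $R$ with nonnegative weights $w$ and $w(F)\le mst$. In the **hierarchy of $F$**, the clusters of level $i$ are the components formed by the edges of weight less than $t_{i+1}$. An edge with weight in $[t_i,t_{i+1})$ contributes $(t_i-t_1)^+$ to $val(\Pi)$. Hence
$$w(F)\le(1+\delta)\,(val(\Pi)+\eta\cdot mst).\tag{1}$$

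**Lemma 1** Let $\Pi$ be the hierarchy of $F$, and let $F'$ be a set of new edges on $R$ of weight zero. Suppose that, for each $i$, merging clusters along $F'$ reduces $|\Pi_i|$ by at least $\kappa_i$. Then a minimum spanning tree of $F\cup F'$ omits edges of $F$ of total weight at least $\sum_i\Delta_i\kappa_i$.

**Proof:** The tree $F$ has $|\Pi_i|-1$ edges of weight at least $t_{i+1}$. By Kruskal's algorithm, the new tree has at most $|\Pi_i|-1-\kappa_i$ such edges. So at least $\kappa_i$ omitted edges have weight at least $t_{i+1}$. Multiply by $\Delta_i$ and sum over $i$. □

## 2 Lower Bounds: Dual Solutions from Stable Hierarchies

Let $\sigma\ge1$ and $0<\alpha\le1$ be constants. We call a hierarchy **$(\sigma,\alpha)$-stable** if
$$drop(X)+(1-\alpha)\,t_{i+1}\le\sigma\cdot smt(X)\qquad\text{for all $i$ and all $X\subseteq R$ with }\nu_i(X)\ge2.\tag{2}$$
Throughout this section $\Pi$ is such a hierarchy, and $\bar\sigma:=(1+\eta)\sigma$.

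We first measure how strongly a cluster $S$ reaches a vertex $v$. On level 0, put $f_S(v):=\Delta_0-\bar\sigma\,d(v,S)$. On level $i\ge1$, put
$$\begin{aligned}
sum_S(u)&:=\sum_{C\text{ child of }S}f_C(u)^+,\\
b_S(v)&:=\max\{\,sum_S(u)-\bar\sigma\,d(u,v)\mid u\in V,\ sum_S(u)>0\,\},\\
f_S(v)&:=b_S(v)+\Delta_i .
\end{aligned}$$
By induction, $f_S(z)\ge t_{i+1}$ for every terminal $z\in S$. In particular the maximum is taken over a nonempty set, and $b_S(z)\ge t_i$. The definition also gives $|b_S(u)-b_S(v)|\le\bar\sigma\,d(u,v)$.

**Lemma 2** The following hold for every vertex $v$.

(a) If $J$ is a nonempty set of children of $S$, then $b_S(v)\ge\sum_{C\in J}f_C(v)$.

(b) If $i\ge1$, $J\subseteq\Pi_i$ and $|J|\ge2$, then $\sum_{S\in J}b_S(v)\le\alpha t_i$.

(c) On each level, at most $K$ clusters $S$ have $f_S(v)>0$.

**Proof:** (a) If $sum_S(v)>0$, take $u=v$ in the definition of $b_S(v)$. Otherwise all terms $f_C(v)$ are nonpositive, and it suffices to show $b_S(v)\ge f_C(v)$ for one $C\in J$. Let $u$ attain the maximum in $b_C(v)$. If $C$ has level 0, let $u$ be a terminal of $C$ nearest to $v$. Then $f_C(u)>0$, and
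$$f_C(v)\le f_C(u)-\bar\sigma d(u,v)\le b_S(v).$$

(b) We claim that for every cluster $S$ of level $i\ge0$ and every $v$ there is a nonempty $X_S\subseteq S$ with
$$f_S(v)\le\sum_{j\le i}\Delta_j\nu_j(X_S)-\bar\sigma\,smt(X_S\cup\{v\}).$$
On level 0, take a nearest terminal. On a higher level, let $u$ attain the maximum in $b_S(v)$. Let $X_S$ be the union of the sets $X_C$ obtained at $u$ for the children with $f_C(u)>0$. For $j<i$, the numbers $\nu_j(X_C)$ add up to $\nu_j(X_S)$. The trees for the sets $X_C\cup\{u\}$, together with a shortest path from $u$ to $v$, connect $X_S\cup\{v\}$. This proves the claim.

Now let $J\subseteq\Pi_i$ with $|J|\ge2$. Put $X:=\bigcup_{S\in J}X_S$ and $L:=\sum_{S\in J}smt(X_S\cup\{v\})$. Then $L\ge smt(X)$, and (2) gives
$$\sum_{S\in J}f_S(v)\le t_{i+1}+drop(X)-\bar\sigma L\le\alpha t_{i+1}-\eta\sigma L.\tag{3}$$
Subtracting $|J|\Delta_i\ge\alpha\Delta_i$ proves (b).

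(c) Let $J$ be the set of these clusters on level $i$, and assume $|J|\ge2$. By (2), terminals in different clusters of level $i$ have distance at least $t_{i+1}/\sigma$. So all clusters of $J$ but at most one have distance at least $t_{i+1}/(2\sigma)$ from $v$. Hence $L\ge(|J|-1)t_{i+1}/(2\sigma)$. The left side of (3) is positive, so $|J|<1+2/\eta$. □

Next we say how the clusters of one level share a vertex. For $0<A\le1$, let
$$\omega(A):=c_\alpha A^{-2/5}(5-2A)^{-1/10},\qquad\psi(A):=\tfrac13A(5-2A)\,\omega(A),$$
where $c_\alpha$ is chosen so that $\psi(\alpha)=1$. The function $\omega$ is decreasing. The function $\psi$ increases from 0, since $\psi'(A)=(1-A)\omega(A)$. Define $A_0$ by $\psi(A_0)=\eta$, and fix $\delta\in(0,\eta]$ with $2K\delta<A_0$. This choice depends only on $\alpha$ and $\eta$.

Let $a=(a_S)$ be a nonnegative vector with sum $A$. Call it **admissible** if $A\le\alpha$ or if only one coordinate is positive. For $0<A\le\alpha$, the **share** of $S$ is
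$$g_S(a):=\omega(A)\Big(a_S+\tfrac23(1-A)\,a_S^{3/2}A^{-1/2}\Big).\tag{4}$$
For $A=0$ all shares are 0. For $A>\alpha$, the positive coordinate has share 1 and the others have share 0.

If $0<A\le\alpha$, then $g_S(a)\le\psi(A)$, with equality when $a_S=A$. Thus the shares lie in $[0,1]$ and are continuous on the admissible vectors. The exponents are chosen for the following inequality, which is proved in the appendix.

**Lemma 3** Let $a$ have exactly $p\ge1$ positive coordinates and sum $A\le\alpha$. For every set $J$ of positive coordinates, the derivatives of formula (4) satisfy
$$\sum_{U:\,a_U>0}\Big|\frac{\partial}{\partial a_U}\sum_{S\in J}g_S(a)\Big|\le\omega(A)\,(p-A).$$

For $i\ge1$, let $a^i(v):=(b_S(v)^+/t_i)_{S\in\Pi_i}$. This vector is admissible by Lemma 2(b). For $S\in\Pi_i$, put
$$h_S(v):=\frac{(g_S(a^i(v))-\eta)^+}{1-\eta}.$$
Finally, let
$$I(\alpha):=\int_0^\alpha\omega(A)\,dA,\qquad\rho:=\frac{(1+\delta)\,\bar\sigma\,I(\alpha)}{1-\eta}.$$
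The dual solution consists of the level sets of the functions $h_S$.

```
DUAL(Π)
1  y := 0; compute the positive values of f_S on level 0;
2  for i := 1 to N−1 :
3    compute the positive values of f_S and h_S for all S ∈ Π_i;
4    forall S ∈ Π_i with z_1 ∉ S :
5      let x_1 > ... > x_l be the positive values of h_S; x_{l+1} := 0;
6      for j := 1 to l :
7        W := {v | h_S(v) ≥ x_j};  y_W := y_W + Δ_i·(x_j − x_{j+1})/ρ;
8  return y;
```

The positive values of $f_S$ are found by one run of Dijkstra's algorithm. It starts from the vertices with $sum_S>0$ (from $S$ on level 0) and stops when the values cease to be positive. By Lemma 2(c), each vertex is scanned at most $K$ times per level. The cuts belonging to $S$ are stored as prefixes of one list of vertices, sorted by $h_S$. So DUAL takes time $O(e\log n\log r)$, and its output has size $O(n\log r)$.

**Lemma 4** For every arc $[u,v]$,
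$$\sum_{i=1}^{N-1}\Delta_i\sum_{S\in\Pi_i}(h_S(v)-h_S(u))^+\le\rho\,c(u,v).$$

**Proof:** For $\lambda\in[0,1]$, put $b_S(\lambda):=(1-\lambda)b_S(u)+\lambda b_S(v)$. Define $a^i(\lambda)$ and $h_S(\lambda)$ from these numbers as above. Let $A_i(\lambda)$ be the sum of $a^i(\lambda)$, and let $p_i(\lambda)$ be its number of positive coordinates.

The inequalities in Lemma 2(a) and (b) are linear, so they hold for every $\lambda$. In particular, $a^i(\lambda)$ is admissible. Lemma 2(c) gives $p_i(\lambda)\le2K$. Write
$$\varepsilon_i(\lambda):=(p_i(\lambda)-A_i(\lambda))\,\Delta_i/t_{i+1},$$
and call level $i$ **critical** at $\lambda$ if $A_0<A_i(\lambda)\le\alpha$.

*One level.* Let $J_i:=\{S\in\Pi_i\mid h_S(v)>h_S(u)\}$. The coordinates of $a^i(\lambda)$ are piecewise linear, with slopes of absolute value at most $\bar\sigma c(u,v)/t_i$.

Where $A_i\le A_0$, all $h_S$ vanish. Where $A_i>\alpha$, they are locally constant. In between, formula (4) has bounded derivatives. So each $h_S(\lambda)$ is Lipschitz, and its derivative is zero almost everywhere outside the critical range.

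At almost every $\lambda$ in the critical range, we can apply Lemma 3 to the set of those $S\in J_i$ whose share exceeds $\eta$. This gives
$$\Delta_i\frac{d}{d\lambda}\sum_{S\in J_i}h_S(\lambda)\le\frac{\Delta_i}{1-\eta}\cdot\frac{\bar\sigma c(u,v)}{t_i}\,\omega(A_i)(p_i-A_i)=\frac{\rho\,c(u,v)}{I(\alpha)}\,\omega(A_i)\,\varepsilon_i .$$
We sum over $i$ and integrate over $\lambda$. It remains to show that, for every fixed $\lambda$,
$$\sum_{i\text{ critical}}\omega(A_i)\,\varepsilon_i\le I(\alpha).\tag{5}$$

*All levels.* Apply Lemma 2(a) to each cluster of level $i+1$ and its children $S$ with $b_S(\lambda)>0$, if there are any. Summing gives $t_{i+1}A_{i+1}\ge t_iA_i+p_i\Delta_i$, that is,
$$A_{i+1}\ge A_i+\varepsilon_i .$$
If $A_i>\alpha$, then $p_i=1$ and $t_{i+1}A_{i+1}\ge t_iA_i+\Delta_i>\alpha t_{i+1}$. So the levels with $A_i\le\alpha$ form an initial segment. On these levels $0\le\varepsilon_i\le2K\delta$.

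It follows that the intervals $[A_i,A_i+\varepsilon_i]$ of the critical levels have disjoint interiors. Shift all of them to the left by $2K\delta<A_0$. The interval of level $i$ then lies in $(0,A_i]\subseteq(0,\alpha]$, and $\omega\ge\omega(A_i)$ on it. Integrating $\omega$ over the shifted intervals proves (5). □

**Theorem 5** For a $(\sigma,\alpha)$-stable hierarchy $\Pi$, with $\delta$ chosen as above, DUAL returns a feasible solution of $DLP_C$ of value $val(\Pi)/\rho$ in time $O(e\log n\log r)$.

**Proof:** Let $z$ be a terminal in $S\in\Pi_i$, where $i\ge1$. Then $a^i_S(z)\ge1\ge\alpha$, so by admissibility no other coordinate of $a^i(z)$ is positive. Hence $h_S(z)=1$, and $h_U(z)=0$ for every other $U\in\Pi_i$.

Therefore each set $W$ in line 7 contains $S$ and avoids $z_1$, so it defines a Steiner cut. Each cluster in line 4 contributes $\Delta_i/\rho$ to the objective. It contributes $\Delta_i(h_S(v)-h_S(u))^+/\rho$ to the constraint of the arc $[u,v]$. Lemma 4 now gives feasibility. □

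To evaluate $I(\alpha)$, bound the convex function $(5-2A)^{-1/10}$ by its chord on $[0,\alpha]$. With $c_\alpha=3\alpha^{-3/5}(5-2\alpha)^{-9/10}$, integration gives
$$I(\alpha)\le\frac{25\,(1-2\alpha/5)^{1/10}+15}{8\,(5-2\alpha)}.$$
Since $0.8^{1/10}<0.978$ and $0.6^{1/10}<0.9503$, we obtain
$$I(1/2)<1.2329,\qquad I(1)<1.6149.\tag{6}$$

## 3 Upper Bounds: Local Search in Batches

We now compute a tree and a stable hierarchy whose value almost pays for the tree. In this section $\delta$ is the constant belonging to $\alpha=1/2$.

Following [14], we maintain a spanning tree $F$ on $R$, whose edges we call **links**, and a collection of **segments**. A segment is a pair of vertices with a length that is at least their distance. Every segment is owned by one or two links. The segments owned by a link form a connected graph containing both ends of that link.

Each segment divides its length equally among its owners. This defines weights $w$ on the links, and $w(F)$ is the total length of all segments. The **potential** $\Phi$ counts the length of a segment once if it has one owner, and $3/2$ times if it has two. Thus $w(F)\le\Phi$.

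When links are deleted, the segments left without an owner disappear. Checking one segment at a time gives two facts:

- Deleting a set $D$ of links lowers $\Phi$ by at least $w(D)$.
- Such a deletion at most doubles the weight of each remaining link.

Let $\Pi$ be the hierarchy of $F$. Number the clusters of each level in binary, using $\lceil\log_2r\rceil$ bits. During the search, each cluster is either **clean** or **dirty**. Instead of enumerating sets of terminals, we enumerate the shapes of possible improvements. A **pattern** consists of:

- a tree $Q$ with at most $2k$ nodes;
- a length $\ell$ for each edge of $Q$, taken from the sequence $\ell_0,(1+\eta)\ell_0,(1+\eta)^2\ell_0,\dots$, which starts at $\ell_0:=\eta t_1/(6k)$ and ends with its first term that is at least $mst$;
- distinct nodes $q_1,\dots,q_l$ of $Q$, where $2\le l\le k$, and a path between two of them, called the **spine**;
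- numbers $\mu_2,\dots,\mu_l\in\{0,\dots,N\}$;
- a bit position and a bit value for each pair $m'<m$ with $\mu_m\ge1$.

There are $(\log n)^{O(1)}$ patterns.

An **image** of a pattern maps the nodes of $Q$ to vertices, and each $q_m$ to a terminal $x_m$. For every $m\ge2$ with $\mu_m\ge1$, it must meet two conditions on level $\mu_m-1$:

1. The cluster of $x_m$ is clean.
2. For each $m'<m$, the cluster of $x_m$ has the prescribed bit value at the prescribed position, and the cluster of $x_{m'}$ has the opposite value there.

The image is **tight** if the ends of every edge of length $\ell$ are mapped to vertices at distance at most $\ell$. It is **loose** if these distances are at most $(1+\eta)\ell$.

We denote a pattern by its tree $Q$ and put
$$prize(Q):=\sum_{m=2}^lt_{\mu_m},\qquad price(Q):=(1+\eta)\big(\tfrac32\ell(Q)-\tfrac12\ell(\text{spine})\big).$$
The pattern is **profitable for $j$** if $prize(Q)\ge(1+\eta)\,price(Q)$ and $prize(Q)\ge t_{j+1}/2$.

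A loose image yields new links as follows. Each edge of $Q$ of length $\ell$ becomes a new segment of length $(1+\eta)\ell$. Walk through $Q$ from one end of the spine to the other, using the spine edges once and all other edges twice. Cut the walk at every visit to a node $q_m$. Each piece becomes a link that owns the segments on it. These links connect $x_1,\dots,x_l$, and adding them raises $\Phi$ by at most $price(Q)$.

The algorithm uses a procedure FIND. It returns either a loose image of a pattern or nothing, and it may return nothing only if no tight image exists.

```
SEARCH(G, R)
1  F := M, each link owning one segment of its own length;
2  loop :
3    add a new copy of each link of M, with its own segment;
4    keep only a minimum spanning tree with respect to w; update w;
5    Π := the hierarchy of F;
6    for j := 0 to N−1 : B_j := COLLECT(j);
7    if |B_j|·t_{j+1} < η·mst/(kN) for all j : return F, Π, (B_j);
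8    choose j violating this bound; add the links of all images in B_j;
9    keep only a minimum spanning tree, counting the new links
       as having weight zero; update w;

COLLECT(j)
1  B := empty list; make all clusters clean;
2  forall patterns Q that are profitable for j :
3    while FIND(Q) returns an image, with terminals x_1, ..., x_l :
4      append the image to B;
5      make dirty every cluster that contains one of x_1, ..., x_l;
6  return B;
```

The implementation of FIND is given in the appendix, where we prove the following bound.

**Lemma 6** For every fixed $\gamma>0$, a call of COLLECT can be carried out deterministically in time $O(e\,n^\gamma)$.

Each link owns at most $2k$ segments, and each $B_j$ contains at most $r$ images (see the appendix). So the other steps of an iteration take time $O(r\log r)$. We next bound the number of iterations.

**Lemma 7** SEARCH stops after $O(\log r)$ iterations. In line 5 we always have $w(F)\le mst$, and terminals in different clusters of level $j$ have distance at least $t_{j+1}/2$.

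**Proof:** Initially $\Phi=mst$. Line 3 raises $\Phi$ by $mst$. The old tree is a candidate in line 4, so this line deletes links of total weight at least $mst$. Together the two lines do not raise $\Phi$.

Any two terminals $z,z'$ are joined in $M$ by edges of length at most $d(z,z')$. So they are joined in the tree of line 4 by links of weight at most $d(z,z')$. After the update these weights are at most $2d(z,z')$. This proves the statement about distances.

Now consider lines 8 and 9, and fix a level $i$. The new links connect the same terminals as the edges $(x_1,x_m)$ of all images in $B_j$. Insert these edges image by image, in order of increasing $m$.

Suppose $\mu_m>i$. By condition 1, the level-$i$ cluster of $x_m$ contains no terminal of an earlier image. By condition 2, it contains none of $x_1,\dots,x_{m-1}$. So the edge $(x_1,x_m)$ merges this previously untouched cluster with another one.

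Since $t_{\mu_m}=\sum_{i<\mu_m}\Delta_i$, Lemma 1 shows that the old links deleted in line 9 weigh at least the sum of all prizes. Each image satisfies
$$prize-price\ge\frac{\eta}{1+\eta}\,prize\ge\frac{\eta\,t_{j+1}}4 .$$
Therefore lines 8 and 9 lower $\Phi$ by at least $\eta^2mst/(4kN)$. This can happen at most $4kN/\eta^2$ times, and $w(F)\le\Phi\le mst$ holds in line 5 throughout. □

When SEARCH stops, some improvements may remain. We eliminate them by coarsening the hierarchy. For each $j$ and each cluster $C\in\Pi_{j+1}$, let $Z_{j,C}$ be the set of terminals of $C$ that occur as some $x_m$ in an image in $B_j$. Obtain $\Pi'_i$ from $\Pi_i$ by merging, for every set $Z_{j,C}$, all clusters that meet it. Then $\Pi'$ is a hierarchy. We write $\nu'_i$ and $drop'$ for its functions.

A set $Z_{j,C}$ has no effect on the levels above $j$. Hence $|\Pi_i|-|\Pi'_i|\le\sum_{j\ge i}k|B_j|$, and line 7 gives
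$$val(\Pi')\ge val(\Pi)-\sum_{j=0}^{N-1}k|B_j|\,t_{j+1}\ge val(\Pi)-\eta\cdot mst.\tag{7}$$

**Lemma 8** Let $\varphi(X):=\frac32smt(X)-\frac12diam(X)$. Every $X\subseteq R$ with $1\le|X|\le k$ satisfies $drop'(X)\le(1+\eta)^4\varphi(X)$.

**Proof:** Note that $\varphi(X)\ge diam(X)\ge0$. Suppose $X$ violates the inequality. Then $\nu_0(X)\ge2$. Let $j$ be the last level with $\nu_j(X)\ge2$, and let $C\in\Pi_{j+1}$ contain $X$. By Lemma 7,
$$\varphi(X)\ge diam(X)\ge t_{j+1}/2.\tag{8}$$
In this proof, clean and dirty refer to the end of the last call COLLECT($j$). We construct a pattern that is profitable for $j$ and still has a tight image.

*The prize.* Order $X$ as $x_1,\dots,x_l$, where $x_1$ is a terminal whose first dirty cluster has the lowest level. If there is no dirty cluster, choose any order. For $m\ge2$, consider the levels on which the cluster of $x_m$ is clean and contains none of $x_1,\dots,x_{m-1}$. They form an initial segment. Let $\mu_m\le j+1$ be their number. Then bit positions and values can be chosen so that conditions 1 and 2 hold.

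We claim that, on each level $i\le j$, at least $\nu'_i(X)-1$ indices $m\ge2$ have $\mu_m>i$. Each clean cluster that meets $X$ and does not contain $x_1$ supplies one such index, namely that of its first member. There are two cases.

- If the cluster of $x_1$ is clean, then all clusters meeting $X$ are clean. We get $\nu_i(X)-1\ge\nu'_i(X)-1$ indices.
- Otherwise every clean cluster meeting $X$ supplies an index. The dirty clusters meeting $X$ all meet $Z_{j,C}$, so they lie in a single cluster of $\Pi'_i$.

This proves the claim. Since $\nu'_i(X)=1$ for $i>j$, we obtain $\sum_mt_{\mu_m}\ge drop'(X)$.

*The price.* Take an optimal tree for $X$ and suppress its vertices of degree two outside $X$. The resulting tree $Q$ has at most $2k$ nodes. Let $q_m:=x_m$, and let the spine join two terminals of $X$ at distance $diam(X)$. Round each edge length up to the next permitted value. A length $\ell$ becomes at most $(1+\eta)\ell+\ell_0$. By (8), $3k\ell_0=\eta t_1/2\le\eta\varphi(X)$. Therefore
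$$price(Q)\le(1+\eta)\big((1+\eta)\varphi(X)+3k\ell_0\big)\le(1+\eta)^3\varphi(X).$$

Since $prize(Q)>(1+\eta)^4\varphi(X)$, this bound and (8) show that the pattern is profitable for $j$. The identity map is a tight image. Clusters never become clean again during a call, so it was also a tight image when FIND($Q$) returned nothing. This is a contradiction. □

To pass to larger sets we use the theorem of Borchers and Du [2]. For every $X$ with $|X|\ge2$, there are sets $X_1,\dots,X_s\subseteq X$ of size at most $k$ that form a connected hypergraph on $X$ and satisfy
$$\sum_m smt(X_m)\le\big(1+1/\lfloor\log_2k\rfloor\big)\,smt(X)=(1+\eta)\,smt(X).$$

**Lemma 9** The hierarchy $\Pi'$ is $(\sigma,\frac12)$-stable for $\sigma=\frac32(1+\eta)^5$.

**Proof:** Let $\nu'_i(X)\ge2$, and take sets $X_m$ as above. Connectivity gives $\nu'_j(X)-1\le\sum_m(\nu'_j(X_m)-1)$ on every level $j$. It also gives $diam(X)\le\sum_m diam(X_m)$. By Lemma 8,
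$$drop'(X)\le\sum_m drop'(X_m)\le\sigma\cdot smt(X)-\tfrac12(1+\eta)^4diam(X).$$
Choose $z,z'\in X$ in different clusters of $\Pi'_i$. Lemma 8, applied to this pair, gives
$$t_{i+1}\le drop'(\{z,z'\})\le(1+\eta)^4d(z,z')\le(1+\eta)^4diam(X).$$
The two inequalities together are (2) with $\alpha=1/2$. □

## 4 Directed Cuts: The Combined Algorithm

The complete algorithm is as follows.

```
BOUNDS(G, R, z_1)
1  run SEARCH(G, R) and form Π';
2  R' := R together with the ends of all segments;
3  H := the tree found by Mehlhorn's algorithm for the terminal set R';
4  y := DUAL(Π');
5  return H, y;      "upper: the cost of H; lower: the value of y"
```

By Lemma 7, SEARCH makes $O(\log^2r)$ calls of COLLECT. Using Lemma 6 with $\gamma/2$ in place of $\gamma$, line 1 takes time $O(e\,n^\gamma)$. The remaining lines take time $O(e\log n\log r)$.

**Theorem 10** For every fixed $\gamma>0$, BOUNDS computes deterministically in time $O(e\,n^\gamma)$ a Steiner tree and a feasible solution of $DLP_C$ such that
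$$\frac{upper}{lower}\le1.85 .$$
The dual solution is given by weighted prefixes of vertex lists of total length $O(n\log r)$.

**Proof:** The segments form a connected graph on $R'$ of total length $w(F)$. So a minimum spanning tree of $R'$ with respect to $d$ has length at most $w(F)$, and $upper\le w(F)$. In particular, $mst\le2w(F)$. By (1) and (7),
$$val(\Pi')\ge\frac{w(F)}{1+\delta}-2\eta\cdot mst\ge(1-5\eta)\,w(F).$$
By Lemma 9 and Theorem 5, $y$ is feasible and $lower=val(\Pi')/\rho$. With (6) we get
$$\frac{upper}{lower}\le\frac32\,I(1/2)\,\frac{(1+\eta)^7}{(1-\eta)(1-5\eta)}<1.5\cdot1.2329\cdot1.0002<1.85.\qquad\square$$

This ratio is smaller than $2-1/(r-1)$ for all $r\ge8$. For $r\le7$, the algorithm of [13] takes time $O(e\log n)$ and can be used instead.

On MST-optimal instances no local search is needed.

**Theorem 11** If $mst=smt(R)$, then a Steiner tree and a feasible solution of $DLP_C$ with $upper/lower\le1.615$ can be computed deterministically in time $O(e\log n\log r)$.

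**Proof:** Mehlhorn's algorithm gives $upper=mst$. Choose $\delta$ for $\alpha=1$, and let $\Pi$ be the hierarchy of $M$.

Let $X\subseteq R$ be nonempty. By Lemma 1, once $X$ is connected we can omit edges of $M$ of total length at least $drop(X)$. Hence $smt(R)\le mst-drop(X)+smt(X)$, which gives $drop(X)\le smt(X)$. So $\Pi$ is $(1,1)$-stable.

By (1), $val(\Pi)\ge(1-2\eta)\,mst$. Theorem 5 and (6) give
$$\frac{upper}{lower}\le I(1)\,\frac{(1+\eta)^2}{(1-\eta)(1-2\eta)}<1.6149\cdot1.00006<1.615.\qquad\square$$

By [12, Theorem 1.5], the integrality gap of $LP_C$ on MST-optimal instances equals the worst ratio, over all instances, between the hypergraphic relaxation and $LP_C$. So that ratio is also at most 1.615.

## 5 Concluding Remarks

A Steiner tree and a dual solution of the directed cut relaxation within a factor of 1.85 of each other can be found in almost linear time. The result is asymptotic. The constant $k$, and with it the number of patterns, is far too large for practical use, and we report no experiments.

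Two questions remain. First, the factor $n^\gamma$ arises only from the hopsets in FIND, and we do not know whether it can be replaced by a small power of $\log n$. Second, our lower bound is compared with the tree and not with the optimal value of $LP_C$. It would be useful to approximate that value within $1+\varepsilon$ in almost linear time.

## Appendix: Technical Proofs

### The derivatives of the shares (Section 2)

**Proof of Lemma 3:** The case $J=\emptyset$ is trivial, so let $l:=|J|\ge1$. Put $x_S:=a_S/A$ and
$$s_1:=\sum_{S\in J}x_S^{1/2},\qquad s_2:=\sum_{S\in J}x_S,\qquad s_3:=\sum_{S\in J}x_S^{3/2}.$$
Also put
$$\theta:=-\frac{A\,\omega'(A)}{\omega(A)}=\frac{2-A}{5-2A}\in\Big[\frac13,\frac25\Big].$$
Differentiating (4) gives
$$\frac1{\omega(A)}\,\frac{\partial}{\partial a_U}\sum_{S\in J}g_S=
\begin{cases}1+(1-A)\sqrt{x_U}-\tau&\text{if }U\in J,\\-\tau&\text{if }U\notin J,\end{cases}$$
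where
$$\tau=\theta s_2+\Big(\tfrac23\theta(1-A)+\tfrac13(1+A)\Big)s_3=\theta s_2+(1-\theta)s_3 .$$
Since $0\le s_3\le s_2\le1$, we have $0\le\tau\le1$. So the absolute values of these $p$ expressions add up to
$$l+(1-A)s_1-l\tau+(p-l)\tau .$$
This is at most $p-A$ exactly when
$$(1-A)(s_1-1)+1-l\tau\le(p-l)(1-\tau).\tag{9}$$

*Case $l=p$.* Here $s_2=1$, so $1\le s_1\le\sqrt l$. The power mean inequality gives $s_3\ge1/\sqrt l$. Hence $l\tau\ge\sqrt l\ge s_1\ge1+(1-A)(s_1-1)$, which is (9).

*Case $l<p$.* The right side of (9) is at least $1-\tau$. So it suffices to show $(1-A)(s_1-1)\le(l-1)\tau$. This is clear if $s_1\le1$.

If $s_1>1$, then $l\ge2$. The power mean inequality gives $s_2\ge s_1^2/l$ and $s_3\ge s_1^3/l^2\ge s_1^2/l^2$. Using $\theta\ge1/3$, we obtain
$$(l-1)\tau\ge\frac{l-1}{l}\Big(\theta+\frac{1-\theta}{l}\Big)s_1^2\ge\frac{(l-1)(l+2)}{3l^2}\,s_1^2\ge\frac{s_1^2}3\ge s_1-1.\qquad\square$$

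### Implementation of FIND (Section 3)

We use the following theorem of Elkin and Matar [7]. Here $\tilde O$ hides powers of $\log n$. Fix $\varepsilon,\gamma'>0$, and let a connected network be given in which the ratio of the largest to the smallest distance is $n^{O(1)}$. One can compute deterministically, in time $\tilde O(e\,n^{\gamma'})$, a set of $\tilde O(n^{1+\gamma'})$ additional weighted edges, called a **hopset**, with two properties:

- Adding these edges shortens no distance.
- After they are added, any two vertices are joined by a path of at most $\beta=(\log n)^{O(1)}$ edges whose length is at most $1+\varepsilon$ times their distance.

**Proof of Lemma 6:** For each pattern we build an acyclic circuit of AND and OR gates. We then maintain its values while clusters become dirty.

*A block for one length $\ell$.* The block has an input $in(v)$ and an output $out(v)$ for every vertex. To build it, first raise all costs below $\eta\ell/(8n)$ to that value, and lower all costs above $3\ell$ to $3\ell$. Add a hopset for the resulting network, with $\varepsilon=\eta/8$ and $\gamma'=\gamma/2$. Then round all weights up to integer multiples of the unit $\eta\ell/(8\beta)$. Let $s^*=O(\beta)$ be the number of whole units in $(1+\eta)\ell$.

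For $0\le j\le\beta$ and $0\le s\le s^*$, create a gate $Y(v,j,s)$. Put $Y(v,0,s):=in(v)$. For $j\ge1$, let $Y(v,j,s)$ be the OR of $Y(v,j-1,s)$ and of all $Y(u,j-1,s-s')$ for which $(u,v)$ is an edge of $s'\le s$ units. Put $out(v):=Y(v,\beta,s^*)$. The block has size $\tilde O(e\,n^{\gamma/2})$ and the following two properties.

(i) If $in(u)$ is true and $d(u,v)\le\ell$, then $out(v)$ is true. Indeed, some path from $u$ to $v$ has at most $\beta$ edges and rounded length at most $(1+\eta/8)^2\ell+\eta\ell/8\le(1+\eta)\ell$.

(ii) If $out(v)$ is true, then following true gates backwards for $\beta$ steps leads to a true input $in(u)$ with $d(u,v)\le(1+\eta)\ell$. Indeed, the distance under the modified costs is at most $(1+\eta)\ell<3\ell$, and a path of this length uses no edge whose cost was lowered.

*The circuit for a pattern.* Conditions 1 and 2 split into requirements on the individual terminals $x_m$. Create a circuit input $ok(m,v)$ that is true when $v$ is a terminal meeting all requirements on $x_m$.

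Root $Q$ at $q_1$, and create an AND gate $G(q,v)$ for each node $q$ and vertex $v$. For each edge from a node $q$ to a child $q'$, use a block of the corresponding length, with inputs $G(q',\cdot)$. The inputs of $G(q,v)$ are the outputs at $v$ of the blocks for the children of $q$, together with $ok(m,v)$ if $q=q_m$. A final gate is the OR of all $G(q_1,v)$.

By (i), the final gate is true whenever a tight image exists. By (ii), whenever it is true, tracing true gates backwards yields a loose image in $O(k\beta)$ steps. This implements FIND.

*Maintenance.* While a pattern is processed, inputs change only from true to false. Each OR gate keeps a list of its true inputs and turns false when the list becomes empty. An AND gate turns false as soon as one of its inputs does. Every wire is handled at most once, so the total work is linear in the size of the circuit.

Every cluster becomes dirty at most once per call. Scanning the terminals of these clusters to update the inputs takes time $O(rN)$ in total.

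A profitable pattern has positive prize, so some $\mu_m$ is positive. By condition 1, each image then has a terminal $x_m$ that occurs in no earlier image. So a call finds at most $r$ images.

There are $(\log n)^{O(1)}$ patterns. The call therefore takes time $\tilde O(e\,n^{\gamma/2})$, which is $O(e\,n^\gamma)$. □
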